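# The Exact Price of Stability of Information Communities, With and Without Feed Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Zhang and Marbach, the members of a community divide their time between producing and consuming content. Each consumption pays $r_p$ to the producer and $r_c$ to the consumer. We ask how much welfare the best pure Nash equilibrium can lose on an arbitrary follower graph, and how much of the loss is due to the order in which content is shown. For graphs without self-following we answer both questions exactly, for all positive values of the model's parameters. In the worst case over graphs and over production and consumption rates, the price of stability is $r_p/r_c+\max(1,r_c/r_p)$ when members sample their feeds uniformly. Under the best feed that reorders content without withholding any, it is $\max(1,r_c/r_p)$. In particular, if $r_p\ge r_c$, every such graph has a feed, computable by linear programming, under which a social optimum is an equilibrium. We also show that, under uniform sampling, an arbitrarily small atomless random supply of outside content extends the first bound to all pure equilibria.

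## 1 Introduction

The people who write in an online community are also its audience. Time spent on writing supplies content to others, but it also removes a reader. Zhang and Marbach [1] model this trade-off as a game on a follower graph. They call a community *stable and efficient* when a welfare-maximizing allocation of time is a Nash equilibrium. They study this property on two families of graphs: celebrity-follower graphs, in which everybody follows the same core, and regular graphs.

A platform rarely chooses its follower graph, but it does choose what a member sees first. This suggests the question of this paper: *can an arbitrary community be made stable and efficient just by reordering its members' feeds, and if not, how close can it get?* The order of a feed does not affect the welfare of a given allocation of time, since all items are equally valuable. It affects only which producers are rewarded, and therefore which allocations are stable.

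We measure the loss by the *price of stability*, the ratio of the maximum welfare to the welfare of the best pure equilibrium. For graphs without self-following, and with the uniformly sampled feeds of [1], its worst-case value is exactly

$$1+\frac{r_p}{r_c}+\Delta ,$$

where $\Delta\ge0$ is an explicit function of the parameters, given in (1) below. The term $r_p/r_c$ comes from members who compete for attention when they would be more useful as readers. The term $\Delta$ comes from members who read when their followers have too little content.

Reordering removes exactly the first of these losses. A feed that shows a suitable quota of each author's items first achieves $1+\Delta$, and no reordering does better in the worst case. This gives a necessary and sufficient condition on the parameters for every such community to admit a stable and efficient feed.

Two further results complete the analysis. A common fixed ranking of authors can lose an unbounded factor in situations where quotas lose nothing. The uniform feed can have arbitrarily bad equilibria, but they disappear when members also receive a small atomless random amount of outside content.

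## 2 Related Works

The closest work is [1], from which we take the model. It closes by proposing the design of mechanisms for stable and efficient communities as future work. Earlier, Rui and Whinston [2] studied heterogeneous users who divide their time between consuming and producing for attention, in a community where everyone sees everyone. Galeotti and Goyal [3] derive the "law of the few" from strategic link formation, and Filippas et al. [4] study users who trade attention by following each other. We know of no earlier bound on the price of stability of the game of [1] on general graphs.

In public goods games on networks [5, 6, 7], a contribution benefits the contributor's neighbours. Deligkas et al. [8] bound the prices of stability and anarchy for an indivisible good on directed graphs with limited sharing. Contributors in these games are not paid in their neighbours' attention. The rule by which members fill their spare time in Appendix A is the linear best response studied in [6].

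Work on recommender systems bounds the inefficiency of competition among creators and designs mechanisms to reduce it [9, 10, 11]. Ohayon et al. [12] give each creator a preset share of attention, part of which may be withheld. In these models the audience is separate from the creators, so producing does not reduce the attention available. Our quotas also resemble a familiar remedy in supply chains, where proportional rationing encourages inflated orders and predetermined shares remove that incentive [13].

The price of stability is the measure studied by Anshelevich et al. [14]. Comparing private rewards with marginal contributions to welfare goes back at least to Vetta [15]. The first-order argument in Appendix D follows the approach of Johari and Tsitsiklis [16] and Roughgarden and Schoppmann [17]. Such arguments bound all equilibria, so they cannot apply directly to the unperturbed game, whose worst equilibria are arbitrarily bad. Our main upper bounds construct particular equilibria instead.

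## 3 Model

### 3.1 General Configuration

There are $n$ members. Member $j$ follows the members of $I(j)$, and $F(i)$ is the set of followers of $i$. A *follower graph* has at least one edge. **Except in Theorem 4, nobody follows herself.** Self-following is allowed in [1] to simplify the formulas.

A member can produce $N_p>0$ items or consume $N_c>0$ items per unit of time. Each consumption of an item pays $r_p>0$ to its producer and $r_c>0$ to its consumer. We measure content in units of $N_p$ items, write $x^+=\max(x,0)$, and put

$$c=\frac{N_c}{N_p},\qquad r=\frac{r_c}{r_p},\qquad \theta=rc,\qquad D=\lceil\theta\rceil-1,\qquad \Delta=\frac{(D-c)^+}{\max(1,c)}. \tag{1}$$

Producing for $\theta$ fully attentive followers pays as much as consuming, and $D$ is the largest audience for which it pays strictly less.

Member $i$ chooses the fraction $\alpha_i\in[0,1]$ of her time that she spends on production. The *supply*, *capacity* and *consumption* of member $j$ are

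$$s_j=\sum_{i\in I(j)}\alpha_i,\qquad y_j=c(1-\alpha_j),\qquad w_j=\min(s_j,y_j).$$

Our upper bounds do not need the assumption $c\le n$ made in [1], and our lower bounds hold with it.

### 3.2 Feed Rules

A *feed rule* specifies, for every profile $\alpha$ and every $i\in I(j)$, the amount $a_{ij}(\alpha)$ of $i$'s content that $j$ consumes. We require only that

$$0\le a_{ij}\le\alpha_i,\qquad \sum_{i\in I(j)}a_{ij}=w_j .$$

A rule may therefore depend on the whole graph and profile, but it cannot withhold content from a member who has time for it. We use three kinds of rule.

The **uniform feed** is the rule of [1]. It has $a_{ij}=\varphi(\alpha_i,s_j-\alpha_i,y_j)$, where

$$\varphi(z,T,y)=\min\Big(z,\frac{zy}{z+T}\Big)\quad(z>0),\qquad \varphi(0,T,y)=0 .$$

A **quota feed** is given by a vector $q\in[0,1]^n$, fixed before the members act. An amount $\min(\alpha_i,q_i)$ of $i$'s content is *featured*. Each member first samples uniformly from the featured content of those she follows. If she exhausts it, she samples uniformly from their remaining content.

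An **author ranking** is one fixed order of all members. Each member goes through the authors she follows in that order until her capacity or her supply runs out.

### 3.3 Summary of the Model

Member $i$ receives attention $A_i=\sum_{j\in F(i)}a_{ij}$. Her reward, divided by $N_pr_p$, is

$$U_i=A_i+r\,w_i .$$

The total consumption is $W=\sum_jw_j=\sum_iA_i$, and the social welfare is $N_p(r_p+r_c)W$. We therefore work with $W$ and its maximum $W_{\max}$, neither of which depends on the feed rule.

"Equilibrium" always means pure Nash equilibrium. The price of stability of a graph and feed rule is the infimum of $W_{\max}/W(\alpha)$ over equilibria $\alpha$. It is infinite if there are none.

## 4 Analysis

We treat the uniform feed first, then optimize over feed rules, and finally consider all equilibria. The proofs are in the appendices and do not use the theorems of [1].

### 4.1 Analysis of the Uniform Feed

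**Theorem 1.** *Fix $c,r>0$ and use the uniform feed. Every follower graph has an equilibrium $\alpha$ with*

$$W_{\max}\le\Big(1+\frac1r+\Delta\Big)W(\alpha).$$

*For every $\varepsilon>0$, some acyclic follower graph has price of stability at least $1+1/r+\Delta-\varepsilon$.*

We have $\Delta\le(r-1)^+$, and $\Delta\to(r-1)^+$ as $c\to\infty$. The worst case over both graphs and rates is therefore $1/r+\max(1,r)$. This is smallest when the two rewards are equal, and its value is then $2$.

### 4.2 Analysis of Ranked Feeds

**Theorem 2.** *Fix $c,r>0$.*

1. *Every follower graph has a quota feed with an equilibrium $\alpha$ satisfying $W_{\max}\le(1+\Delta)W(\alpha)$.*
2. *For every $\varepsilon>0$, some acyclic follower graph has price of stability at least $1+\Delta-\varepsilon$ under every feed rule.*
3. *Suppose that $\theta\le\lceil c\rceil$, which holds whenever $r_c\le r_p$. Let $q$ be any optimal solution of*
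$$\min\sum_iq_i\quad\text{subject to}\quad c(1-q_j)\le\sum_{i\in I(j)}q_i\ \text{ for all } j,\qquad q\in[0,1]^n. \tag{2}$$
*Then $\alpha=q$ maximizes welfare and is an equilibrium under the quota feed $q$.*

Since $\Delta=0$ exactly when $\theta\le\lfloor c\rfloor+1$, parts 1 and 2 answer our question.

**Corollary.** *Every follower graph admits a feed rule under which a social optimum is an equilibrium if and only if*

$$\frac{N_cr_c}{N_pr_p}\le\Big\lfloor\frac{N_c}{N_p}\Big\rfloor+1 .$$

The exact worst-case prices of stability are as follows.

| Feed | For given $c$ and $r$ | Supremum over $c$ |
|---|---|---|
| Uniform | $1+1/r+\Delta$ | $1/r+\max(1,r)$ |
| Best rule for the graph | $1+\Delta$ | $\max(1,r)$ |

The next theorem shows that quotas cannot be replaced by a ranking of authors.

**Theorem 3.** *Let each of $n\ge3$ members follow all the others, and let $c=n$ and $r<1/n$. Every author ranking has price of stability at least $n/4$, whereas some quota feed has price of stability $1$.*

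### 4.3 Analysis of All Equilibria

Theorem 1 does not extend to all equilibria, or even to all strict ones. Take a star with mutual links and $n-1\ge\max(2,c)$ leaves. Let the centre play $0$ and the leaves play $1$. Under the uniform feed these are unique best responses: the centre has no attentive audience, while each leaf has nothing to read and gains attention by producing more. Here $W=c$, whereas exchanging the roles gives $(n-1)\min(1,c)$.

This failure depends on the leaves keeping no time at all for reading. Suppose instead that the feed of each member $j$ also contains a random amount $\xi_j>0$ of *outside content*, drawn after the strategies are chosen. It is sampled and rewards its consumer like any other content, but it pays no producer. Members maximize their expected rewards. The expected total consumption is

$$\widetilde W=\sum_j\mathbb E\min(s_j+\xi_j,\,y_j),$$

and it satisfies $W\le\widetilde W\le W+\sum_j\mathbb E\,\xi_j$.

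**Theorem 4.** *Use the uniform feed on any follower graph, with self-following allowed. Let each $\xi_j$ be positive, with an atomless distribution and finite mean, and put $\bar\Delta=(\theta-c)^+/\max(1,c)$. Then equilibria exist, and every equilibrium $\alpha$ satisfies*

$$\widetilde W_{\max}\le\Big(1+\frac1r+\bar\Delta\Big)\widetilde W(\alpha)\le\Big(\frac1r+\max(1,r)\Big)\widetilde W(\alpha).$$

*No constant smaller than $1+1/r+\Delta$ is valid for all such graphs and distributions. Without outside content, the price of stability is at most $1+1/r+\bar\Delta$, even with self-following.*

## 5 Discussions

The two losses call for different remedies. Under the uniform feed, a member can gain attention by displacing other people's items without increasing anyone's consumption. In the equilibria of Theorem 2 the featured items already fill every member's capacity, so this gain disappears. Reordering cannot, however, make a small audience worth writing for. That loss can be removed by raising $r_p$, and Theorem 2 shows that, with suitable quotas, a high $r_p$ does not harm the best equilibrium.

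Zhang and Marbach suggest that ranking by popularity helps a community by concentrating attention on a small core. Our results confirm that ranking can help, and show that its form matters. A fixed ranking of authors still lets a highly ranked author displace those below her, which causes the loss in Theorem 3. A quota limits the amount of each author's content that has priority.

Theorem 2 concerns the best equilibrium, and its quotas depend on the graph. It does not say that the other equilibria of a quota feed are efficient. When $\theta>\lceil c\rceil$, we obtain the quotas from a fixed-point theorem and give no efficient algorithm. Theorem 3 concerns a common fixed order and does not cover personalized or adaptive rankings.

## 6 Conclusions

For follower graphs without self-following, the worst-case price of stability of the Zhang–Marbach game is $1+r_p/r_c+\Delta$ under the uniform feed and $1+\Delta$ under the best feed rule. Quota feeds attain the second value. It remains open whether a ranked feed, together with a small perturbation, can extend that guarantee to every equilibrium.

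# Appendices

We use two standard facts. The first is Kakutani's theorem: a correspondence from a cube to itself, with closed graph and nonempty convex values, has a fixed point. The maximizers over $z\in[0,1]$ of a jointly continuous function that is concave in $z$ have these properties. The second is that, when continuous rewards converge uniformly, every limit point of equilibria is an equilibrium of the limiting game.

The function $\varphi$ is continuous; at $z=0$ this follows from $0\le\varphi\le z$. It is concave and nondecreasing in $z$, and strictly increasing in $z$ when $T,y>0$. It is nondecreasing in $y$, depends on $y$ only through $\min(y,z+T)$, and equals $z$ when $z+T\le y$.

Put $\mu=\min(1,c)$, so that $\mu/c=1/\max(1,c)$. Quantities written without an argument are evaluated at $\alpha$.

**Lemma 1.** *There is a welfare-maximizing profile $\beta$ such that, for every profile $\alpha$ and every $i$,*

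$$u_i:=(\beta_i-\alpha_i)^+\le\frac{y_i}{\max(1,c)}. \tag{3}$$

*The same holds for $\widetilde W$, with self-following allowed.*

*Proof.* If $\beta_i>c$, lower it to $c$. Every follower of $i$ still has supply at least $c$, and the capacity of $i$ increases, so nobody consumes less. Hence some optimal $\beta$ has $\beta_i\le\mu$ for all $i$. Then $\beta_i-\alpha_i\le\mu-\alpha_i\le\mu(1-\alpha_i)$, which gives (3). ∎

We keep the notation $\beta$ and $u_i$ below.

## A Proof of Theorem 1

### A.1 Construction of the Equilibrium

We introduce a variable $t_i$ for the time that $i$ would spend producing if she had unlimited content to read. She fills any spare time with further production. Producers treat the spare time of their followers as available for reading.

For $(\alpha,t)\in[0,1]^{2n}$, define

$$P_i(z)=\sum_{j\in F(i)}\varphi\big(z,\ s_j-\alpha_i,\ c(1-t_j)\big).$$

By Kakutani's theorem there is a pair $(\alpha,t)$ such that, for all $i$,

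$$t_i\in\arg\max_{z\in[0,1]}\big(P_i(z)-\theta z\big),\qquad \alpha_i=\max(t_i,\ 1-s_i/c).$$

The second condition gives

$$w_j=y_j=\min\big(c(1-t_j),\ s_j\big)\quad\text{for all } j. \tag{4}$$

**Lemma 2.** *The profile $\alpha$ is an equilibrium, and $A_i=P_i(\alpha_i)$ for all $i$.*

*Proof.* By (4) and the properties of $\varphi$, we have $A_i(z,\alpha_{-i})\le P_i(z)$ for all $z$, with equality at $z=\alpha_i$. The supply $s_i$ does not depend on $i$'s strategy. It therefore suffices to show that $\alpha_i$ maximizes

$$P_i(z)+r\min\big(s_i,\ c(1-z)\big).$$

For $z\le1-s_i/c$ this function is nondecreasing. For $z\ge1-s_i/c$ it equals $P_i(z)-\theta z+\theta$, a concave function whose maximum on $[0,1]$ is attained at $t_i$. So $\max(t_i,1-s_i/c)=\alpha_i$ is a maximizer. ∎

### A.2 Social Welfare of the Equilibrium

Comparing $t_i$ with $z=0$ gives $\theta t_i\le P_i(t_i)\le P_i(\alpha_i)=A_i$. Summing over $i$, we get

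$$c\sum_it_i\le W/r. \tag{5}$$

Let $H=\{j:s_j<c(1-t_j)\}$, and suppose that $\alpha_i<1$. Each $j\in F(i)\cap H$ contributes $1$ to the right derivative of $P_i$ at $\alpha_i$, and the other followers contribute nonnegative amounts. This derivative is at most $\theta$, because $P_i(z)-\theta z$ is nonincreasing on $[t_i,1]$. Hence

$$\alpha_i<1\quad\Longrightarrow\quad|F(i)\cap H|\le\lfloor\theta\rfloor. \tag{6}$$

We claim that every member $j$ satisfies

$$w_j(\beta)\le w_j+ct_j-cu_j+\mathbf 1_{\{j\in H\}}\sum_{i\in I(j)}u_i. \tag{7}$$

There are three cases, each of which uses (4).

*Case 1: $u_j>0$.* Then $w_j(\beta)\le c(1-\beta_j)=w_j-cu_j$.

*Case 2: $u_j=0$ and $j\in H$.* Then $w_j=s_j$, so $w_j(\beta)\le s_j(\beta)\le w_j+\sum_{i\in I(j)}u_i$.

*Case 3: $u_j=0$ and $j\notin H$.* Then $w_j=c(1-t_j)$, so $w_j(\beta)\le c=w_j+ct_j$.

Now sum (7) over $j$. Note that $u_i>0$ implies $\alpha_i<1$, and that $\sum_iy_i=W$. By (5), (6) and (3),

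$$W_{\max}\le W+\frac Wr+\sum_iu_i\big(|F(i)\cap H|-c\big)\le\Big(1+\frac1r+\frac{(\lfloor\theta\rfloor-c)^+}{\max(1,c)}\Big)W .$$

If $\theta$ is not an integer, then $\lfloor\theta\rfloor=D$ and we are done. Otherwise, apply this bound to reward ratios $r_k\uparrow r$ with $\lfloor r_kc\rfloor=D$. A limit point of the resulting equilibria is an equilibrium for $r$ and satisfies the required inequality.

### A.3 The Lower Bound

Let $h=\max(2,\lceil c\rceil)$, let $k\ge c$ be an integer, and put

$$K=h+k,\qquad m=\Big\lfloor\frac{rK^2}{K-1}\Big\rfloor+1 .$$

The graph consists of:

- a set $Z$ of $h$ members who follow nobody;
- a set $C$ of $k$ members who follow all of $Z$;
- a set $M$ of $m$ members who follow all of $Z\cup C$;
- for each $j\in M$, a set of $D$ leaves who follow only $j$.

It is acyclic. Let $\alpha$ be any equilibrium.

*Step 1: if some member of $C\cup M$ has positive capacity, then all of $Z$ play $1$.* Members of $Z$ are rewarded only by attention, and each can obtain a positive amount of it. So each has positive production. Since $h\ge2$, each of them faces $T>0$ at the follower with positive capacity. Her reward is then strictly increasing in her production, and she plays $1$.

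*Step 2: all of $M$ play $0$.* By Step 1, either all of $C$ or all of $Z$ play $1$. In both cases each $j\in M$ has $s_j\ge c$. Her reward from playing $z$ is at most $Dz+\theta(1-z)$, with equality at $z=0$. Since $D<\theta$, she plays $0$. Step 1 now shows that all of $Z$ play $1$.

*Step 3: all of $C$ play $1$.* A member of $C$ who plays $z$ receives $cz/(z+T)$ from each member of $M$, where $h\le T\le K-1$. Her attention therefore increases at rate

$$\frac{mcT}{(z+T)^2}\ge\frac{mcT}{(1+T)^2}\ge\frac{mc(K-1)}{K^2}>\theta .$$

Her consumption reward decreases at rate at most $\theta$, so she plays $1$.

Thus only the members of $M$ consume, and $W(\alpha)=cm$.

For comparison, let $Z$ play $1$ and let $C$ and the leaves play $0$. Let $M$ play $\mu$ if $D>c$, and $0$ otherwise. Each member of $C$ consumes $c$. Each member of $M$, together with her leaves, consumes

$$c+\mu(D-c)^+=c(1+\Delta). \tag{8}$$

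The price of stability is therefore at least $1+\Delta+k/m$. Since $k/m\to1/r$ as $k\to\infty$, Theorem 1 follows. ∎

## B Proof of Theorem 2

### B.1 Nash Equilibria of Quota Feeds

Call a member $j$ *balanced* if $y_j=s_j$. Call a profile *admissible* if:

- (i) $y_j\le s_j$ for every $j$;
- (ii) every member $i$ has $\alpha_i=0$, or is balanced, or has at least $\theta$ balanced followers.

The admissible profiles form a closed set, since they are described by finitely many unions and intersections of closed conditions.

**Lemma 3.** *An admissible profile $\alpha$ is an equilibrium under the quota feed $q=\alpha$.*

*Proof.* Suppose that $i$ increases her production. The featured content is unchanged, and by (i) it fills the capacity of each of her followers. Her attention is therefore unchanged, and her consumption does not increase.

Suppose that she decreases her production by $\delta>0$. All content is then featured, so the feed acts as the uniform feed. Her attention from each follower does not increase, and from each balanced follower it decreases by exactly $\delta$. If she is balanced, she already consumes her whole supply and gains nothing. Otherwise she gains at most $\theta\delta$ in consumption reward, and by (ii) she loses at least $\theta\delta$ in attention. ∎

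### B.2 Proof of Part 1

Let $\kappa=\max(c,D)$ and $\varepsilon>0$. For $(\alpha,b)\in[0,1]^{2n}$, put

$$B_i=\sum_{j\in F(i)}b_j,\qquad g_i=B_i+\varepsilon-(\kappa+2\varepsilon)(1-b_i).$$

By Kakutani's theorem there is a pair $(\alpha,b)$ such that, for all $i$,

$$\alpha_i\in\arg\max_{z\in[0,1]}zg_i,\qquad b_i\in\arg\min_{z\in[0,1]}\big((1-z)y_i+zs_i\big).$$

*Admissibility.* If $y_j>s_j$, then $b_j=1$, so $g_j>0$ and $\alpha_j=1$. This gives $y_j=0$, a contradiction. So (i) holds, and $b_j=0$ unless $j$ is balanced.

If $\alpha_i>0$ and $i$ is not balanced, then $g_i\ge0$ and $b_i=0$. Hence $B_i\ge\kappa+\varepsilon>D$. The number of balanced followers of $i$ is an integer that is at least $B_i$, so it is at least $D+1\ge\theta$. This proves (ii).

*Social welfare.* We have $w_j(\beta)\le(1-b_j)y_j(\beta)+b_js_j(\beta)$, and equality holds with $\alpha$ in place of $\beta$. Subtracting and summing over $j$ gives

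$$W_{\max}-W\le\sum_i(\beta_i-\alpha_i)\big(B_i-c(1-b_i)\big). \tag{9}$$

By the definition of $g_i$,

$$B_i-c(1-b_i)=g_i+(\kappa-c)(1-b_i)+\varepsilon(1-2b_i).$$

The choice of $\alpha_i$ gives $(\beta_i-\alpha_i)g_i\le0$. Also $\kappa-c=(D-c)^+$, and $\sum_iy_i=W$ by (i). Using (3), we obtain

$$W_{\max}-W\le(D-c)^+\sum_iu_i+n\varepsilon\le\Delta W+n\varepsilon .$$

Let $\varepsilon\to0$ and take a limit point of these profiles. It is admissible and satisfies $W_{\max}\le(1+\Delta)W$. Lemma 3 completes the proof.

### B.3 Proof of Part 2

Take $p=\lceil c\rceil$ disjoint pairs $(v,v')$, in which $v$ follows nobody and $v'$ follows only $v$. Add a set $M$ of $m$ members who follow all $2p$ of these members. Give each $j\in M$ a set of $D$ leaves who follow only $j$. A feed rule has no freedom at a member who follows only one author.

Fix any feed rule and any equilibrium $\alpha$. Let $\sigma$ be the total production of the pairs, which is the supply of each member of $M$. We show that $\sigma\ge c$. Suppose instead that $\sigma<c$.

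First, every $j\in M$ has $y_j\ge\sigma$. Otherwise $y_j<\sigma<c$, so $\alpha_j>0$. Decreasing $\alpha_j$ by a small $\delta$ would then gain $\theta\delta$ in consumption reward and lose at most $D\delta<\theta\delta$ in attention. So each $j\in M$ consumes her whole supply.

Now suppose that the first member $v$ of a pair increases her production. Each $j\in M$ still consumes at least $\sigma$, of which at most $\sigma-\alpha_v$ comes from other authors. The attention that $v$ receives from $M$ therefore does not decrease, whatever the rule. Her attention from $v'$ strictly increases if $\alpha_v<y_{v'}$, and she has no consumption to lose. Hence

$$\alpha_v=1\qquad\text{or}\qquad\alpha_v\ge c(1-\alpha_{v'}).$$

In both cases $\alpha_v+\alpha_{v'}\ge\mu$. Summing over the pairs gives $\sigma\ge p\mu\ge c$, a contradiction.

Since $\sigma\ge c$, all of $M$ play $0$, as in Step 2 of Appendix A.3. The leaves consume nothing, so $W(\alpha)\le c(m+p)$. On the other hand, letting the pairs play $1$ and using (8) gives $W_{\max}\ge cm(1+\Delta)$. The price of stability is at least $(1+\Delta)m/(m+p)$, which tends to $1+\Delta$ as $m\to\infty$.

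### B.4 Proof of Part 3

For any profile $\alpha$, put $\alpha'_j=\max(\alpha_j,1-s_j/c)$. Then

$$y_j(\alpha')=w_j(\alpha)\le s_j(\alpha)\le s_j(\alpha').$$

So $\alpha'$ is feasible for (2) and has the same welfare as $\alpha$. Every feasible $q$ has $W(q)=c(n-\sum_iq_i)$. Hence an optimal solution $q$ of (2) maximizes welfare over all profiles.

The profile $q$ satisfies (i). Suppose that $q_i>0$, that $i$ is not balanced, and that $i$ has $d$ balanced followers. Decreasing her production by a small $\delta$ changes $W$ by $(c-d)\delta$. Optimality gives $d\ge c$, and so $d\ge\lceil c\rceil\ge\theta$. Thus $q$ is admissible, and Lemma 3 applies. ∎

## C Proof of Theorem 3

Since $r<1$, the claim about quota feeds follows from part 3 of Theorem 2. Fix an author ranking and an equilibrium $\alpha$, and note that $\theta<1$. Only members of $Q=\{i:\alpha_i<1\}$ consume.

For $j\ne i$, let $s_j^{\,i}$ be the supply that $j$ receives from $i$ and the authors ranked above $i$. Then

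$$y_j\le s_j^{\,i}\qquad\text{for all } i\in Q \text{ and } j\ne i. \tag{10}$$

Otherwise, increasing $\alpha_i$ by a small $\delta$ would gain $\delta$ in attention from $j$, lose no attention elsewhere, and cost at most $\theta\delta<\delta$ in consumption reward.

Suppose that $|Q|\ge3$, and let $i_1,i_2,i_3$ be its three highest-ranked members, in that order. Every member follows at least one of $i_1$ and $i_2$. By (10), nobody has any capacity left for $i_3$, so $A_{i_3}=0$.

By playing $0$, member $i_3$ could consume her whole supply, because $s_{i_3}\le n-1<c$. She must therefore do so in equilibrium. Together with (10), this gives

$$s_{i_3}\le y_{i_3}\le s_{i_3}^{\,i_1}\le s_{i_3}-\alpha_{i_2}.$$

Hence $\alpha_{i_2}=0$. But then $y_{i_2}=c>s_{i_2}$, which contradicts (10) for $i=i_1$ and $j=i_2$.

So $|Q|\le2$ and $W(\alpha)\le2(n-1)$. If everybody plays $1/2$, the total consumption is $n(n-1)/2$. The ratio is at least $n/4$. ∎

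## D Proof of Theorem 4

Write

$$\widetilde w_i=\mathbb E\min(s_i+\xi_i,y_i),\qquad \widetilde A_i=\sum_{j\in F(i)}\mathbb E\,\varphi(\alpha_i,\ s_j-\alpha_i+\xi_j,\ y_j).$$

The reward of $i$ is $\widetilde A_i+r\widetilde w_i$, and $\sum_i\widetilde A_i\le\widetilde W$. Let $e_i=1$ if $i$ follows herself, and $e_i=0$ otherwise.

### D.1 Existence and First-Order Conditions

If $e_i=1$ and $i$ plays $z$, the attention she gives herself for a fixed value of $\xi_i$ is $\min(z,\psi(z))$. Here

$$\psi(z)=\frac{cz(1-z)}{z+T}=c\Big(1+T-z-\frac{T(1+T)}{z+T}\Big),$$

and $T>0$ is the rest of her supply. The function $\psi$ is concave. So $\widetilde A_i$ and $\widetilde w_i$ are continuous in the profile and concave in $\alpha_i$, and Kakutani's theorem gives an equilibrium. We also note that

$$\psi'(z)=\frac{c(1-z)T}{(z+T)^2}-\frac{cz}{z+T}\ge-\frac{cz}{z+T}. \tag{11}$$

Let $\alpha$ be any equilibrium. Let $E_j$ be the event $s_j+\xi_j<y_j$, and put $b_j=\Pr(E_j)$ and $B_i=\sum_{j\in F(i)}b_j$.

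Each integrand above is $\max(1,c)$-Lipschitz in $i$'s strategy. It is almost surely differentiable at $\alpha_i$, because the $\xi_j$ have no atoms. We may therefore differentiate under the expectations. Primes on $\widetilde A_i$ and $\widetilde w_i$ denote derivatives in $\alpha_i$, one-sided at the endpoints. We have

$$\widetilde w_i'=e_ib_i-c(1-b_i),\qquad (1-b_i)y_i\le\widetilde w_i,\qquad \alpha_i\widetilde A_i'\le\widetilde A_i,\qquad\alpha_iB_i\le\widetilde A_i. \tag{12}$$

The first two statements follow from the definition of $\widetilde w_i$. The third holds because $\widetilde A_i$ is concave and vanishes at $\alpha_i=0$. The fourth holds because, on $E_j$, follower $j$ consumes all of $i$'s content.

Each follower $j$ contributes $1$ to the derivative of $i$'s attention on $E_j$. Off $E_j$, a follower $j\ne i$ contributes a nonnegative amount. For $j=i$, off $E_i$ we have $\alpha_i+T\ge c(1-\alpha_i)$, so (11) bounds the contribution below by $-\alpha_i/(1-\alpha_i)$. Hence, when $\alpha_i<1$,

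$$\widetilde A_i'\ge B_i-e_i(1-b_i)\frac{\alpha_i}{1-\alpha_i}. \tag{13}$$

### D.2 Social Welfare of an Equilibrium

Let $\beta$ be the maximizer of $\widetilde W$ given by Lemma 1. Bound the consumption of $j$ at $\beta$ by her supply on $E_j$, and by her capacity off $E_j$. These bounds are equalities at $\alpha$. As in (9), this gives

$$\widetilde W_{\max}-\widetilde W\le\sum_iL_i,\qquad L_i=(\beta_i-\alpha_i)\big(B_i-c(1-b_i)\big).$$

We show that $L_i\le\widetilde A_i/r+\bar\Delta\,\widetilde w_i$. This is clear if $\beta_i=\alpha_i$.

*Case 1: $\beta_i<\alpha_i$.* Since $\alpha_i>0$, equilibrium requires $\widetilde A_i'+r\widetilde w_i'\ge0$. By (12),

$$c(1-b_i)-B_i\le-\widetilde w_i'\le\frac{\widetilde A_i'}{r}\le\frac{\widetilde A_i}{r\alpha_i}.$$

Multiplying by $\alpha_i-\beta_i\le\alpha_i$ gives $L_i\le\widetilde A_i/r$.

*Case 2: $\beta_i>\alpha_i$.* Since $\alpha_i<1$, equilibrium requires $\widetilde A_i'\le-r\widetilde w_i'\le\theta(1-b_i)$. By (13),

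$$X_i:=B_i-\theta(1-b_i)\le e_i(1-b_i)\frac{\alpha_i}{1-\alpha_i}.$$

Now $L_i=u_i(\theta-c)(1-b_i)+u_iX_i$. By (3) and (12), the first term is at most $\bar\Delta\,\widetilde w_i$. The second term is nonpositive unless $X_i>0$. In that case $c(1-b_i)<B_i/r$, and the bound $u_i\le c(1-\alpha_i)$ from (3) gives

$$u_iX_i\le c(1-b_i)\alpha_i\le\alpha_iB_i/r\le\widetilde A_i/r .$$

Summing over $i$ proves the first inequality of the theorem. The second follows from $\bar\Delta=\mu(r-1)^+\le(r-1)^+$.

### D.3 Vanishing Outside Content

Let each $\xi_j$ be uniform on $(0,\varepsilon)$, choose an equilibrium for each $\varepsilon$, and let $\varepsilon\to0$. The rewards and $\widetilde W$ converge uniformly to their values without outside content. Every limit point $\alpha$ is therefore an equilibrium of the original game with

$$W_{\max}\le\Big(1+\frac1r+\bar\Delta\Big)W(\alpha).$$

This proves the bound on the price of stability with self-following.

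Finally, suppose that a constant smaller than $1+1/r+\Delta$ were valid for all graphs and distributions. The same limit argument would make it an upper bound on the price of stability of the graphs in Appendix A.3, which contradicts Theorem 1. ∎
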